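# Positive definiteness thresholds for large consistent rank correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p$ independent continuous variables observed $n$ times, the correlation matrices built from Hoeffding's $D$, Blum–Kiefer–Rosenblatt's $R$ and Bergsma–Dassios–Yanagimoto's $\tau^*$ obey the same semicircle law, up to scale, when $p\asymp n$. We ask how large $p$ can be before they stop being positive definite. For $D$ and $\tau^*$ the answer is exactly $n(n-1)(2n-7)/6$, with probability tending to one. For $R$ it is $n^2/2-(\sqrt2+o(1))n^{3/2}$, and a negative eigenvalue then appears. The first answer is a case of a general theorem: under independence, the matrix of any positive semidefinite rank correlation of bounded order is, with probability tending to one, invertible all the way up to the rank of its kernel. The second comes from an exact diagonalization of the three statistics and a smallest-eigenvalue law near the hard edge.

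## 1 Introduction

Let $(X_{i,j})$, with $i\in[n]=\{1,\dots,n\}$ and $j\ge1$, be an array with i.i.d. rows. Row $i$ is an observation and column $j$ is a variable. Throughout we suppose that

$$\text{the variables }X_{1,1},X_{1,2},\dots\text{ are independent and have atomless laws.}\tag{1.1}$$

Write $\sigma_j(i)$ for the rank of $X_{i,j}$ in its column. Then $\sigma_1,\sigma_2,\dots$ are independent and uniform on the symmetric group $\mathfrak S_n$.

### 1.1 Consistent rank correlations

Let $h$ be a symmetric function of $m$ points of the plane that depends only on their relative ranks. Its U-statistic, and the correlation matrix of the first $p$ variables, are

$$K_n(\sigma,\sigma')=\binom nm^{-1}\sum_{i_1<\dots<i_m}h\left(\tbinom{\sigma(i_1)}{\sigma'(i_1)},\dots,\tbinom{\sigma(i_m)}{\sigma'(i_m)}\right),\qquad \widehat{\mathbf R}_{n,p}=[K_n(\sigma_j,\sigma_l)]_{j,l\in[p]}.\tag{1.2}$$

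For distinct indices $\mathbf i=(i_1,i_2,i_3,i_4)$ and $c$, put $e_i=1\{\sigma(i)<\sigma(c)\}$ and

$$\varphi_{\mathbf i;c}=(e_{i_1}-e_{i_2})(e_{i_3}-e_{i_4}),\qquad \varphi^*_{\mathbf i}=I_{i_1i_3|i_2i_4}-I_{i_1i_4|i_2i_3}.$$

Here $I_{ab|a'b'}$ indicates that $\sigma(a),\sigma(b)$ are the lowest two or the highest two of the four values. In the normalization of Dong, Han and Yao (2026), the statistics of Hoeffding (1948), Blum, Kiefer and Rosenblatt (1961), and Bergsma and Dassios (2014) are

$$\begin{aligned}
K_n^D(\sigma,\sigma')&=\tfrac1{16}\tbinom n5^{-1}\sum\varphi_{\mathbf i;c}(\sigma)\,\varphi_{\mathbf i;c}(\sigma'),\\
K_n^R(\sigma,\sigma')&=\tfrac1{32}\tbinom n6^{-1}\sum\varphi_{\mathbf i;c}(\sigma)\,\varphi_{\mathbf i;c'}(\sigma'),\\
K_n^{\tau^*}(\sigma,\sigma')&=\tfrac1{16}\tbinom n4^{-1}\sum\varphi^*_{\mathbf i}(\sigma)\,\varphi^*_{\mathbf i}(\sigma').
\end{aligned}\tag{1.3}$$

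The sums run over ordered tuples of distinct indices. All three kernels equal one when $\sigma=\sigma'$. We study the *threshold*

$$p_n^*=\max\{p:\widehat{\mathbf R}_{n,p}\text{ is positive definite}\}.$$

The matrices are nested, so $\widehat{\mathbf R}_{n,p}$ is positive definite precisely when $p\le p_n^*$.

### 1.2 Motivation

Many uses of a correlation matrix require its inverse, its determinant or its square root. Pearson's matrix is singular once $p\ge n$. The results of Dong, Han and Yao (2026) suggest that consistent rank correlations do much better. When $p/n\to\gamma\in(0,\infty)$, they show that $\sqrt n(\widehat{\mathbf R}_{n,p}-\mathbf I)$ has a semicircle limit for each kernel in (1.3), so almost all eigenvalues are close to one. It is natural to ask when the first eigenvalue reaches zero. Their analysis rests on the second-order Hoeffding projections, which are proportional for the three statistics, so it gives no reason to expect different answers.

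For Kendall's tau, Bousseyroux, Espana and Smerlak (2025) prove a Marchenko–Pastur law when $p\asymp n^2$, and they point to $\binom n2$ as the place where zero eigenvalues appear. A limit law for the bulk cannot establish this. Even a limit for the smallest eigenvalue, as in Bai and Yin (1993) or, for tensors, Kogan, Nandy and Huang (2024), locates a threshold only up to a factor $1+o(1)$.

An exact threshold is a singularity problem for a square discrete matrix, in the tradition of Komlós (1967). For low-degree polynomials on the Boolean cube, Abbe, Shpilka and Wigderson (2015) and Baldi and Vershynin (2019) came within a factor $1-o(1)$ of the dimension, and Luh (2026) recently reached it. Jiang (2026) showed that random permutation matrices form a basis of their span with high probability, which concerns functions of degree one on $\mathfrak S_n$. These are the closest results to our first theorem. That theorem treats every relabelling-invariant space of pattern statistics of bounded order. Such spaces can have any fixed degree, and they come with neither independent coordinates nor a monomial basis.

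The statistic $R$ raises a different problem, since it turns out not to be positive semidefinite. Its threshold is set by an eigenvalue of order $1/n$ of an almost square Gram matrix with dependent coordinates. The local laws of Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026) assume that quadratic forms concentrate at the Gaussian rate. The bound available here is weaker by a factor $\sqrt n$, and we must also work next to the origin.

### 1.3 Our results

The theorems of Section 2 have the following consequences.

**Corollary 1.1.** *Assume (1.1) and let $n\to\infty$.*

*(i) For Hoeffding's $D$ and for $\tau^*$, with probability at least $1-n^{-1/2+o(1)}$,*
$$p_n^*=\frac{n(n-1)(2n-7)}6.$$

*(ii) For Kendall's tau, $p_n^*=\binom n2$ with probability at least $1-n^{-1/2+o(1)}$.*

*(iii) For Blum–Kiefer–Rosenblatt's $R$, almost surely,*
$$p_n^*=\frac{n^2}2-\big(\sqrt2+o(1)\big)n^{3/2}.$$

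Thus $D$ and $\tau^*$ stay invertible for about $2n/3$ times as many variables as $R$.

## 2 Main results

The group $\mathfrak S_n$ acts on functions on $\mathfrak S_n$ by relabelling the observations: $(\pi f)(\sigma)=f(\sigma\circ\pi)$. Norms and inner products of functions refer to the uniform measure.

**Definition 2.1** (Pattern space). Let $\mathcal F_m$ be the span of the indicators $1\{\sigma(i_1)<\dots<\sigma(i_m)\}$. A *pattern space of order $m$* is a nonzero subspace of $\mathcal F_m$ that is invariant under relabelling.

**Definition 2.2** (Gram matrix). Let $f_1,\dots,f_N$ be an orthonormal basis of a pattern space $V$. Put
$$x(\sigma)=N^{-1/2}(f_1(\sigma),\dots,f_N(\sigma))^\top,\qquad x_j=x(\sigma_j).$$
The *Gram matrix* of $V$ is $\mathbf G=[\langle x_j,x_l\rangle]_{j,l\in[p]}$.

By construction $\mathbb E\,x_jx_j^\top=\mathbf I/N$. Relabelling is transitive on $\mathfrak S_n$ and preserves $\|x(\sigma)\|$, so $\|x_j\|=1$.

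**Assumption 2.1.** The kernel $K_n$ has the form (1.2), with $m$ fixed and $h$ allowed to depend on $n$. The $n!\times n!$ matrix $[K_n(\sigma,\sigma')]$ is symmetric and positive semidefinite, with unit diagonal. Its rank is denoted by $N_n$.

Clearly $p_n^*\le N_n$. Our first theorem says that this bound is attained.

**Theorem 2.1.** *Under (1.1) and Assumption 2.1, for every $\varepsilon>0$ there is $C=C(m,\varepsilon)$ such that*
$$\mathbb P(p_n^*=N_n)\ge1-Cn^{-1/2+\varepsilon}.$$

The next proposition diagonalizes the three kernels. It holds for all data without ties.

**Proposition 2.1.** *For $n\ge6$ there are orthogonal irreducible pattern spaces $V_2,V_3$ of order three, of types $(n-2,2)$ and $(n-3,2,1)$ and of dimensions*
$$N^{(2)}=\frac{n(n-3)}2,\qquad N^{(3)}=\frac{n(n-2)(n-4)}3,$$
*whose Gram matrices $\mathbf G_2,\mathbf G_3$ satisfy*

$$\begin{aligned}
\widehat{\mathbf R}^D_{n,p}&=\frac{(n+1)\mathbf G_2+2(n-2)\mathbf G_3}{3(n-1)},\\
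\widehat{\mathbf R}^{\tau^*}_{n,p}&=\frac{3(n+1)\mathbf G_2+2(n-4)\mathbf G_3}{5(n-1)},\\
\widehat{\mathbf R}^R_{n,p}&=\frac{(n+1)\mathbf G_2-2\mathbf G_3}{n-1}.
\end{aligned}\tag{2.1}$$

**Remark 2.1.** The weights of $\mathbf G_2$ tend to $1/3$, $3/5$ and $1$. Multiplied by $2\sqrt{2\gamma}$, these are the semicircle radii of Dong, Han and Yao (2026). The formulas also imply the identity $3D+2R=5\tau^*$ of Yanagimoto (1970) and Drton, Han and Shi (2020). Mania et al. (2018) computed the analogous spectrum of Kendall's kernel, and Even-Zohar (2020) used representations of $\mathfrak S_m$ to sort pattern statistics by their order of magnitude.

The negative weight $-2/(n-1)$ in (2.1) is what sets $R$ apart.

**Theorem 2.2.** *Assume (1.1) and $(n^2/2-p)/n^{3/2}\to t\in(0,\infty)$. Then, almost surely,*
$$n\,\lambda_{\min}\big(\widehat{\mathbf R}^R_{n,p}\big)\to t^2-2.$$

**Remark 2.2.** Theorem 2.1 concerns invertibility. It gives no lower bound on the smallest eigenvalue at $p=N_n$, and we do not expect its failure probability to be optimal.

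## 3 Proof of main results

We take $n$ large. Constants $c,C>0$ may depend on $m$ and on other fixed parameters, but not on $n$ or on the pattern space. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-L})$ for every fixed $L$.

Let $S^\lambda$ be the irreducible representation indexed by $\lambda\vdash n$, and call $n-\lambda_1$ its *level*. The *degree* of a pattern space is the largest level among its constituents. For $2d$ distinct indices $a=(a_1,\dots,a_d)$ and $b=(b_1,\dots,b_d)$, put
$$\partial_{a,b}=\prod_{i=1}^d\big(1-(a_i\,b_i)\big),$$
where $(a_i\,b_i)$ is a transposition.

### 3.1 A proof outline

Theorem 2.1 amounts to the linear independence of $x_1,\dots,x_N$. We follow the scheme of Komlós, with the averaging step of Rudelson and Vershynin (2008). Any linear relation must involve at least $N^{1-o(1)}$ of the vectors, so it is enough to show that $x_N$ rarely lies in the span of the others. For this we take a function $f\in V$ that vanishes at $\sigma_1,\dots,\sigma_{N-1}$ and bound the probability that $f(\sigma_N)=0$.

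The operators $\partial_{a,b}$ play the role of top-degree coefficients. Functions with few nonzero differences $\partial_{a,b}f$ lie in few small subspaces and can be excluded. Every other function restricts, on a random cube of transpositions, to a polynomial covered by the Littlewood–Offord theory.

For Theorem 2.2, the matrix $\mathbf G_3$ is close to $\mathbf I$, so we must find when $\lambda_{\min}(\mathbf G_2)$ falls to $2/n$. A weak local law shows that few eigenvalues lie below the predicted edge. Bessel's inequality then shows that their expected number contracts by a constant factor each time the cutoff is lowered slightly. After $\log^2n$ such steps none remain.

### 3.2 Technical preparation

**Lemma 3.1.** *For $q\ge2$ and $f\in\mathcal F_m$, we have $\|f\|_q\le C_{m,q}\|f\|_2$. Moreover, $\mathbb P(f(\sigma_1)\ne0)\ge c_m>0$ if $f\neq0$.*

**Lemma 3.2.** *Let $V$ be a pattern space of order $m$, degree $d\ge1$ and dimension $N$.*

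*(i) $cn^d\le N\le Cn^d$.*

*(ii) A product of $d+1$ factors $1-(a_i\,b_i)$ with disjoint supports annihilates $V$. A product of $d$ such factors has rank at most $C$ on $V$.*

*(iii) For each $d$-tuple $b$, the space $V_b=\{f\in V:\partial_{a,b}f=0\text{ for all }d\text{-tuples }a\text{ disjoint from }b\}$ has dimension at most $Cn^{d-1}$.*

In the next three propositions $V$ is as in Lemma 3.2. Call $f\in V$ *$\delta$-rich* if $\partial_{a,b}f$ is a nonzero function for at least a fraction $\delta$ of the pairs $(a,b)$ of disjoint $d$-tuples.

**Proposition 3.1.** *Fix $\varepsilon\in(0,1)$ and let $p\le n^m$. W.o.p., every principal submatrix $\mathbf G_S$ with $|S|\le Nn^{-\varepsilon}$ satisfies $\|\mathbf G_S-\mathbf I\|_{\rm op}\le n^{-\varepsilon/4}$.*

**Proposition 3.2.** *There is $\delta=\delta(m)>0$ such that, with probability at least $1-e^{-cN}$, every nonzero $f\in V$ vanishing at $\sigma_1,\dots,\sigma_{N-1}$ is $\delta$-rich.*

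**Proposition 3.3.** *Fix $\delta,\varepsilon>0$. Every $\delta$-rich $f\in V$ satisfies $\mathbb P(f(\sigma_1)=0)\le Cn^{-1/2+\varepsilon}$.*

The last proposition concerns the space $V_2$.

**Proposition 3.4.** *Fix $\varepsilon\in(0,1/2)$ and $\rho>0$. Suppose that $k=N^{(2)}-p$ satisfies $n^{1+\varepsilon}\le k\le n^{2-\varepsilon}$, and put $\kappa=k/N^{(2)}$. Then, w.o.p.,*
$$\big|\kappa^{-2}\lambda_{\min}(\mathbf G_2)-\tfrac14\big|\le\rho.$$

### 3.3 Proof of Theorem 2.1

Let $V$ be the span of the functions $K_n(\cdot,\sigma')$. It lies in $\mathcal F_m$, and it is invariant because $K_n(\sigma\circ\pi,\sigma'\circ\pi)=K_n(\sigma,\sigma')$. Its dimension is $N=N_n\le n^m$, and
$$K_n(\sigma,\sigma')=x(\sigma)^\top\mathbf T\,x(\sigma')$$
for a positive definite $N\times N$ matrix $\mathbf T$. Hence $p_n^*=N$ if and only if $x_1,\dots,x_N$ are linearly independent. If $V$ has degree zero, then $N=1$ and there is nothing to prove. We may also assume $\varepsilon<1$.

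Let $q$ be the probability that $x_N\in\operatorname{span}(x_1,\dots,x_{N-1})$. Since $\dim V=N$, we can choose a nonzero $f\in V$, depending only on $\sigma_1,\dots,\sigma_{N-1}$, that vanishes at these points. If $x_N$ is in the span, then $f(\sigma_N)=0$. Propositions 3.2 and 3.3 therefore give
$$q\le e^{-cN}+Cn^{-1/2+\varepsilon/2}.$$

Put $s=Nn^{-\varepsilon/2}$. By Proposition 3.1, w.o.p. every nontrivial linear relation among $x_1,\dots,x_N$ involves more than $s$ of them. Each vector involved lies in the span of the others. By exchangeability, the expected number of vectors with this property is $Nq$. Markov's inequality yields
$$\mathbb P(p_n^*\neq N)\le O(n^{-1})+Nq/s\le Cn^{-1/2+\varepsilon}.\qquad\square$$

### 3.4 Proof of Theorem 2.2 and Corollary 1.1

In Theorem 2.2 we have $k\sim tn^{3/2}$, so $\kappa^2/4\sim t^2/n$. Proposition 3.4 and the Borel–Cantelli lemma give $n\lambda_{\min}(\mathbf G_2)\to t^2$ almost surely. Since $p\le N^{(3)}n^{-1/2}$, Proposition 3.1 gives $\|\mathbf G_3-\mathbf I\|_{\rm op}\to0$ almost surely. By (2.1) and Weyl's inequality,
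$$n\lambda_{\min}\big(\widehat{\mathbf R}^R_{n,p}\big)=\frac{n+1}{n-1}\,n\lambda_{\min}(\mathbf G_2)-\frac{2n}{n-1}\big(1+o(1)\big)\to t^2-2.$$
This proves Theorem 2.2. Taking $t$ on either side of $\sqrt2$ proves Corollary 1.1(iii).

By Proposition 2.1, $K_n^D$ and $K_n^{\tau^*}$ are positive semidefinite of rank $N^{(2)}+N^{(3)}=n(n-1)(2n-7)/6$. So (i) follows from Theorem 2.1.

Kendall's kernel is the normalized Gram kernel of the functions $\operatorname{sign}(\sigma(i)-\sigma(i'))$, $i<i'$. These are linearly independent, since exchanging two adjacent ranks changes exactly one of them. This gives (ii). $\square$

## 4 Proof of auxiliary results

### 4.1 Proof of the propositions

#### 4.1.1 Proof of Proposition 2.1

**Step 1: only two representations occur.** Let $\beta_{c;ij}$ indicate that $\sigma(c)$ lies between $\sigma(i)$ and $\sigma(j)$. On a fixed triple, the three functions $\beta_{c;ij}-\frac13$ span a copy of $S^{(2,1)}$. By Pieri's rule, the span $\mathcal B$ of all these functions is therefore a quotient of
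$$S^{(n-1,1)}\oplus S^{(n-2,2)}\oplus S^{(n-2,1,1)}\oplus S^{(n-3,2,1)}.$$
Let $V_2$ and $V_3$ be the components of $\mathcal B$ of the second and fourth types. Step 2 will show that neither is zero.

Take $\mathbf i=(1,2,3,4)$, drop it from the notation, and put $\partial=(1-(1\,2))(1-(3\,4))$. We claim that
$$\varphi_c=-\tfrac12\partial\beta_{c;13},\qquad\varphi^*=-\tfrac12\partial(\beta_{2;13}+\beta_{4;13}).\tag{4.1}$$
The first identity follows from $\beta_{c;13}=e_1+e_3-2e_1e_3$. For the second, let $r_{ij}$ be the absolute difference of ranks among the four points. Then $r_{13}=1+\beta_{2;13}+\beta_{4;13}$ and $r_{13}+r_{24}=4-2I_{13|24}$, and likewise $r_{14}+r_{23}=4-2I_{14|23}$. Hence $\partial r_{13}=-2\varphi^*$.

Both functions in (4.1) lie in $\partial\mathcal B$ and are fixed by $(1\,3)(2\,4)$. The operator $\partial$ annihilates $S^{(n-1,1)}$. On $S^{(n-2,1,1)}=\Lambda^2S^{(n-1,1)}$, its image is spanned by $(\mathsf e_1-\mathsf e_2)\wedge(\mathsf e_3-\mathsf e_4)$, where the $\mathsf e_i$ are the coordinate vectors. This vector is negated by $(1\,3)(2\,4)$. So $\varphi_c$ and $\varphi^*$ lie in $V_2\oplus V_3$.

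View each kernel in (1.3) as an integral operator. It commutes with relabelling and vanishes on $(V_2\oplus V_3)^\perp$. By Schur's lemma it is a scalar on $V_2$ and on $V_3$.

Realize $\sigma$ as the rank vector of independent uniform variables $U_1,\dots,U_n$. Conditioning on $U_5,U_6$ gives
$$\mathbb E\varphi_5^2=4\,\mathbb E\,U_5^2(1-U_5)^2=\tfrac2{15},\qquad \mathbb E\varphi_5\varphi_6=4\,\mathbb E\,(U_5\wedge U_6-U_5U_6)^2=\tfrac2{45}.$$
Also $\mathbb E(\varphi^*)^2=\frac23$. So each operator has trace one, and its diagonal, which is constant, equals one. Consequently
$$\widehat{\mathbf R}_{n,p}=(1-w)\mathbf G_2+w\,\mathbf G_3,$$
where $w$ is the trace of the operator on $V_3$.

**Step 2: the weights for $D$ and $\tau^*$.** Let $\varphi$ be $\varphi_5$ or $\varphi^*$, respectively. Then $w$ is the fraction of $\|\varphi\|_2^2$ carried by $V_3$. By Lemma 5.1(iii), the operator $\Omega=\frac12\sum_{a<b}(1-(a\,b))$ equals $n-1$ on $V_2$ and $\frac32(n-1)$ on $V_3$. Hence
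$$(n-1)\Big(1+\frac w2\Big)=\frac12\sum_{a<b}(1-\theta_{ab}),\qquad\theta_{ab}=\frac{\langle\varphi,(a\,b)\varphi\rangle}{\|\varphi\|_2^2}.\tag{4.2}$$

For both functions $\theta_{12}=\theta_{34}=-1$ and $\theta_{13}=\theta_{14}=\theta_{23}=\theta_{24}=\frac12$. For $\varphi_5$ this holds because the $e_i$ are i.i.d. given $U_5$. For $\varphi^*$ it holds because the three splits of four points are disjoint and equally likely.

Now take $\varphi=\varphi_5$, $a\le4$ and $c>5$. The same conditioning gives $\theta_{ac}=\frac12$, and Step 1 gives $\theta_{5c}=\frac13$. Also $\theta_{a5}=0$. For instance, $\varphi_5\ne0$ requires $U_5$ to be the median of $U_1,U_2,U_5$, whereas $(1\,5)\varphi_5\neq0$ requires $U_1$ to be the median. The right side of (4.2) is therefore $5+\frac43(n-5)$, and
$$w^D=\frac{2(n-2)}{3(n-1)}.$$

Next take $\varphi=\varphi^*$, and let $M$ be the median of $U_2,U_3,U_4$. Up to sign, $\mathbb E[\varphi^*\mid U_2,U_3,U_4]$ equals $1-M$, $1-2M$ or $M$, according as $U_2$ is the lowest, middle or highest of the three. Its second moment is $\frac13(\frac3{10}+\frac15+\frac3{10})=\frac4{15}$. Thus $\theta_{ac}=\frac25$ for $a\le4<c$. The right side of (4.2) is $3+\frac65(n-4)$, and
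$$w^{\tau^*}=\frac{2(n-4)}{5(n-1)}.$$
Both weights lie in $(0,1)$, so $V_2$ and $V_3$ are nonzero. Their dimensions follow from the hook length formula.

**Step 3: the weight for $R$.** Summing (4.1) over $c$ gives
$$\psi:=\varphi^*+\sum_{c>4}\varphi_c=-\tfrac12\,\partial\,|\sigma(1)-\sigma(3)|.$$
The functions $|\sigma(i)-\sigma(j)|$ span a quotient of the permutation module on pairs, which does not contain $S^{(n-3,2,1)}$. So $\psi\in V_2$. Separating the terms with $c=c'$, we find
$$32\tbinom n6K_n^R=\sum_{\mathbf i}(\psi_{\mathbf i}-\varphi_{\mathbf i}^*)\otimes(\psi_{\mathbf i}-\varphi_{\mathbf i}^*)-16\tbinom n5K_n^D.$$
Taking traces on $V_3$ gives $32\binom n6w^R=16\binom n4w^{\tau^*}-16\binom n5w^D$. This simplifies to $w^R=-2/(n-1)$. $\square$

#### 4.1.2 Proof of Proposition 3.1

This is a crude version of the restricted isometry bounds of Adamczak et al. (2011) and Guédon et al. (2017). We include a short proof.

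Let $\mathbf X=(x_1,\dots,x_p)$, $s=Nn^{-\varepsilon}\geq1$ and $\alpha=n^{\varepsilon/8}N^{-1/2}$. Put
$$\Delta=\max_{|S|\le s}\|\mathbf G_S-\mathbf I\|_{\rm op},\qquad A=\sqrt{1+\Delta}.$$
For $v\in\{0,\pm1\}^p$, let $|v|$ be the size of its support. Call an index $j$ outside that support *exceptional* for $v$ if $|\langle x_j,\mathbf Xv\rangle|>\alpha\|\mathbf Xv\|$.

Given $\mathbf Xv$, these events are independent. By Lemma 3.1 each has probability at most $n^{-L}$, for any fixed $L$. The probability that some $v\ne0$ has more than $|v|/2$ exceptional indices is thus at most $\sum_{l\ge1}(2p)^l(pn^{-L})^{l/2}$. So w.o.p. no such $v$ exists, and we work on this event.

We claim that disjointly supported $u,v\in\{0,\pm1\}^p$ with $|v|\le|u|\le s$ satisfy
$$|\langle\mathbf Xu,\mathbf Xv\rangle|\le4\alpha A|u|\sqrt{|v|}.$$
We argue by induction on $|v|$, the case $v=0$ being trivial. The indices of $u$ that are not exceptional for $v$ contribute at most $\alpha A|u|\sqrt{|v|}$. The others form a vector $u'$ with $|u'|\le|v|/2$. By the induction hypothesis for $(v,u')$, they contribute at most $2\sqrt2\,\alpha A|u|\sqrt{|v|}$. Since $1+2\sqrt2<4$, the claim follows.

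In particular, the normalized vectors $u/\sqrt{|u|}$ and $v/\sqrt{|v|}$ have $|\langle\mathbf X\cdot,\mathbf X\cdot\rangle|\le4\alpha A\sqrt s$. Now let $y$ have at most $s$ nonzero entries, with absolute values $y_1^*\ge y_2^*\ge\cdots$. Its level sets express $y$ as a nonnegative combination of normalized sign vectors supported in $\operatorname{supp}y$. The total weight is
$$\sum_l(y_l^*-y_{l+1}^*)\sqrt l\le\sum_l\frac{y_l^*}{\sqrt l}\le\sqrt{\log(es)}\,\|y\|.$$
Finally, $y^\top(\mathbf G-\mathbf I)y$ is the average of $4\langle\mathbf Xy_T,\mathbf Xy_{T^c}\rangle$ over all $T\subset[p]$. Hence
$$\Delta\le16\alpha A\sqrt s\log(es)\le Cn^{-3\varepsilon/8}(\log n)\sqrt{1+\Delta},$$
which gives $\Delta\le n^{-\varepsilon/4}$. $\square$

#### 4.1.3 Proof of Proposition 3.2

Suppose that $f$ is not $\delta$-rich. By averaging, there are a tuple $b$ and a set $\mathcal E$ of at most $\delta n^d$ tuples such that $f$ belongs to
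$$V_{b,\mathcal E}=\{g\in V:\partial_{a,b}g=0\text{ for all }a\notin\mathcal E\text{ disjoint from }b\}.$$
There are at most $n^d(e/\delta)^{\delta n^d}$ such spaces. By Lemma 3.2,
$$\dim V_{b,\mathcal E}\le\dim V_b+C|\mathcal E|\le Cn^{d-1}+C\delta n^d\le c_mN/4$$
when $\delta$ is small.

Fix one of these spaces and reveal $\sigma_1,\dots,\sigma_{N-1}$ in turn. Consider the subspace of its functions that vanish at all points revealed so far. While this subspace is nonzero, Lemma 3.1 shows that its dimension drops at the next step with conditional probability at least $c_m$. It therefore survives to the end with probability at most
$$\mathbb P\big(\operatorname{Bin}(N-1,c_m)<c_mN/4\big)\le e^{-c'N},$$
where $c'>0$ does not depend on $\delta$. Since $N\ge cn^d$, a union bound completes the proof for small $\delta$. $\square$

#### 4.1.4 Proof of Proposition 3.3

We extract independent bits from a random matching, a standard device that Jiang (2026) also uses. Let $\sigma$ be uniform. Independently, choose $r=\lfloor n/2d\rfloor$ disjoint $2d$-tuples $t_l=(a^l,b^l)$ uniformly at random. They define $dr$ disjoint transpositions $\pi_1,\dots,\pi_{dr}$. For uniform $\zeta\in\{0,1\}^{dr}$, the permutation $\sigma\circ\prod_i\pi_i^{\zeta_i}$ is again uniform.

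Write $F(\zeta)=f(\sigma\circ\prod_i\pi_i^{\zeta_i})$ as a multilinear polynomial. The coefficient of $\prod_{i\in J}\zeta_i$ is $\big(\prod_{i\in J}(\pi_i-1)f\big)(\sigma)$. By Lemma 3.2(ii), $F$ has degree at most $d$. The $r$ disjoint monomials of degree $d$ that correspond to the tuples $t_l$ have coefficients $\pm\partial_{t_l}f(\sigma)$.

Let $\chi_l=1\{\partial_{t_l}f(\sigma)\ne0\}$. Since $f$ is rich and $\partial_{t_l}f\in\mathcal F_m$, Lemma 3.1 gives $\mathbb E\chi_l\ge\delta c_m$.

By Lemma 3.2(ii), $\partial_{t_l}f$ is fixed by every transposition disjoint from $t_l$. So $\chi_l$ is a function of $(t_l,\sigma(t_l))$. For $l\ne l'$, the joint law of $(t_l,\sigma(t_l))$ and $(t_{l'},\sigma(t_{l'}))$ is their product law conditioned on disjointness, an event of probability $1-O(1/n)$. Hence $\operatorname{Cov}(\chi_l,\chi_{l'})=O(1/n)$.

Chebyshev's inequality gives $\sum_l\chi_l\ge\delta c_mr/2$ with probability $1-O(1/n)$. On this event Lemma 5.2 bounds the conditional probability that $F(\zeta)=0$ by $Cn^{-1/2+\varepsilon}$. $\square$

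#### 4.1.5 Proof of Proposition 3.4

In this proof $N=N^{(2)}$ and $x_j$ refers to $V_2$. We need a bound for quadratic forms.

**Lemma 4.1.** *For every real symmetric $\mathbf B$, we have $\operatorname{Var}(x_1^\top\mathbf Bx_1)\le C\|\mathbf B\|_{\rm F}^2/(nN)$.*

Put $\omega=n^{-\varepsilon/3}$. The function $x^\top\mathbf Bx$ belongs to $\mathcal F_6$, and $\sqrt{N/(nk)}\le n^{-\varepsilon/2}$. Lemmas 4.1 and 3.1 therefore show that, for any complex symmetric $\mathbf B$ independent of $x_j$, w.o.p.
$$\big|\kappa^{-1}x_j^\top\mathbf Bx_j-k^{-1}\operatorname{tr}\mathbf B\big|\le\omega k^{-1/2}\|\mathbf B\|_{\rm F}.\tag{4.3}$$

Let $\mathbf H=\kappa^{-2}\mathbf G_2$, with eigenvalues $\xi_i\ge0$, and define
$$s(z)=\frac1k\sum_i\frac1{\xi_i-z},\qquad\nu(E)=\#\{i:\xi_i\le E\},\qquad s_*(z)=\frac2{1+\sqrt{1-4z}}.$$
Then $s_*(1-zs_*)=1$.

Let $\mathbf H_j$ be $\mathbf H$ without its $j$th row and column. Let $w_j$ be the deleted column without its diagonal entry, and put $\mathbf A_j=\kappa^{-2}\sum_{l\ne j}x_lx_l^\top$. The spectrum of $\mathbf A_j$ is that of $\mathbf H_j$ together with $k+1$ zeros. For any function $g$,
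$$w_j^\top g(\mathbf H_j)w_j=\kappa^{-2}x_j^\top\mathbf A_jg(\mathbf A_j)x_j.\tag{4.4}$$

**Step 1: a weak local law.** Put $\eta_0=\omega^{1/4}$. Let $z=E+\mathrm i\eta$ with $|z|\le1$ and $\eta\ge\eta_0$, and put $\mathbf Q=(\mathbf H-z)^{-1}$. The Schur complement formula, (4.4) and $\|x_j\|=1$ give
$$\frac{\kappa}{Q_{jj}}=-\kappa z+\kappa^{-1}x_j^\top\mathbf Bx_j,\qquad\mathbf B=-z(\mathbf A_j-z)^{-1}.$$
By Lemma 5.3 and the identity $\sum_i|\xi_i-z|^{-2}=k\,\Im s/\eta$,
$$\operatorname{tr}\mathbf B=k(1-zs)+O(1/\eta),\qquad\|\mathbf B\|_{\rm F}^2\le Ck(1+\Im s)/\eta.$$
Both $\kappa$ and $1/(k\eta)$ are $O(\omega)$. So (4.3) yields, w.o.p. for all $j$,
$$\kappa/Q_{jj}=1-zs+O\big(\omega\sqrt{(1+\Im s)/\eta}\big).$$
On the other hand,
$$|1-zs|\ge|z|\,\Im(s-1/z)\ge\eta(1+\Im s).$$
The relative error is thus $O(\omega\eta^{-3/2})=O(\omega^{5/8})$. Summing $Q_{jj}$ over $j$ and using $p\kappa/k=1-\kappa$, we get
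$$s(1-zs)=1+\epsilon_0,\qquad\epsilon_0=O(\omega^{5/8}).$$

Put $z'=z(1+\epsilon_0)$. Then $\Im z'>0$ and $(1-2zs)^2=1-4z'$. We have $\Im(zs)\ge0$ because $\xi_i\ge0$, so $1-2zs$ is the principal square root. Hence $s(z)=(1+\epsilon_0)s_*(z')$. For $z$ bounded away from $1/4$ we conclude that, w.o.p.,
$$s(z)=s_*(z)+O(\omega^{5/8})=s_*(z)+o(\eta_0^2).\tag{4.5}$$

**Step 2: few eigenvalues lie below $1/4$.** Fix $0<E_0<E_1<1/4$. For $E\in[0,E_1]$, (4.5) gives $\Im s(E+\mathrm i\eta_0)=O(\eta_0)$. The interval $[E-\eta_0,E+\eta_0]$ therefore contains $O(k\eta_0^2)$ eigenvalues. Summing over a grid gives, w.o.p.,
$$\nu(E_1)\le Ck\eta_0.\tag{4.6}$$

Let $\delta=(\log n)^{-3}$ and $E\in[E_0,E_1-\delta]$. By interlacing, $\mathbf H_j$ has at most $\nu(E+\delta)$ eigenvalues in $[0,E+\delta]$. Let $\Pi$ be the corresponding spectral projection of $\mathbf H_j$, and put
$$\Sigma=k^{-1}\operatorname{tr}\big[(\mathbf I-\Pi)(\mathbf H_j-E)^{-1}\big],$$
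where the inverse is taken on the range of $\mathbf I-\Pi$. With $\eta_1=\sqrt{\eta_0}$, comparing eigenvalue by eigenvalue gives
$$k^{-1}\Re\operatorname{tr}(\mathbf H_j-E-\mathrm i\eta_1)^{-1}\ge\frac{\Sigma}{1+\eta_1^2/\delta^2}-\frac{\nu(E_1)}{k\eta_1}.$$
By (4.5), (4.6) and Lemma 5.3, w.o.p. $\Sigma\le s_*(E)+o(1)$. Here and below, the terms $o(1)$ are deterministic and uniform in $j$ and $E$.

**Step 3: no eigenvalue lies below $E_0$.** For $\xi\le E$ define the decreasing function
$$F(\xi)=\kappa^{-2}-\xi-w_j^\top(\mathbf I-\Pi)(\mathbf H_j-\xi)^{-1}w_j.$$
By (4.4), $F(E)=-E+\kappa^{-2}x_j^\top g(\mathbf A_j)x_j$, where $g=1$ on $[0,E+\delta]$ and $g(\xi)=-E/(\xi-E)$ beyond it. By Step 2, w.o.p.,
$$\operatorname{tr}g(\mathbf A_j)\ge k(1-E\Sigma),\qquad\|g(\mathbf A_j)\|_{\rm F}^2\le k+1+\nu(E_1)+k\Sigma/\delta\le Ck/\delta.$$
So (4.3) gives, w.o.p.,
$$\kappa F(E)\ge1-Es_*(E)-o(1)=1/s_*(E)-o(1).\tag{4.7}$$

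We now use a truncated form of the leave-one-out eigenvector equation, familiar from proofs of delocalization (Erdős, Schlein and Yau, 2009). Let $\mathbf Hu=\xi u$ with $\xi\le E$, and let $u'$ be $u$ without its $j$th entry. Then
$$(\kappa^{-2}-\xi)u_j+\langle w_j,u'\rangle=0,\qquad(\mathbf H_j-\xi)u'=-u_jw_j.$$
Solve the second equation for $(\mathbf I-\Pi)u'$ and substitute in the first. This gives $F(\xi)u_j=-\langle\Pi w_j,u'\rangle$.

Sum the squares over an orthonormal basis of eigenvectors with $\xi\le E$. By Bessel's inequality and (4.7), w.o.p.,
$$\sum_{u:\,\xi\le E}u_j^2\le\frac{\|\Pi w_j\|^2}{F(E)^2}\le\big(s_*(E)^2+o(1)\big)\kappa^2\|\Pi w_j\|^2.$$
The left side is always at most one. Since $x_j$ is isotropic and independent of $\Pi$,
$$\kappa^2\,\mathbb E\|\Pi w_j\|^2=N^{-1}\mathbb E\operatorname{tr}(\Pi\mathbf H_j)\le N^{-1}(E+\delta)\,\mathbb E\nu(E+\delta).$$

Take expectations and sum over the $p\le N$ values of $j$. Because $Es_*(E)^2=s_*(E)-1\le s_*(E_1)-1<1$, there is a constant $\theta<1$ such that, for every fixed $L$,
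$$\mathbb E\nu(E)\le\theta\,\mathbb E\nu(E+\delta)+O(n^{-L}).$$
Iterate this $\lceil\log^2n\rceil$ times, starting from $E_0$. The argument increases by $o(1)$ in total, so it stays below $E_1$. We obtain
$$\mathbb E\nu(E_0)\le\theta^{\log^2n}p+O(n^{-L}).$$
Thus w.o.p. $\lambda_{\min}(\mathbf H)>E_0$, for any fixed $E_0<1/4$.

**Step 4: some eigenvalue lies near $1/4$.** Fix $E\in(1/4,1/2)$ and $\rho'\in(0,1/2)$. If no $\xi_i$ lies within $\rho'$ of $E$, then
$$\Im s(E+\mathrm i\eta_0)\le(2\eta_0/\rho')\,\Im s(E+\mathrm i\rho').$$
By (4.5), w.o.p. the right side tends to zero and the left side tends to $\sqrt{4E-1}/(2E)>0$. So w.o.p. $\lambda_{\min}(\mathbf H)\le E+\rho'$. Together with Step 3, this proves the proposition. $\square$

### 4.2 Proof of the auxiliary lemmas

#### 4.2.1 Proof of Lemma 3.1

Realize $\sigma$ through independent uniform variables $U_i$, and take the Hoeffding decomposition $f=\sum_{|J|\le m}g_J$. Each $g_J$ is a linear combination of Hoeffding projections of indicators of orderings of $m$ variables. As a function of $(U_i)_{i\in J}$, it thus lies in a finite-dimensional space of bounded functions that depends only on $m$ and $|J|$. Hence $\|g_J\|_q\le C\|g_J\|_2$.

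It remains to show that $\|\sum_Jg_J\|_q^2\le C\sum_J\|g_J\|_q^2$ for completely degenerate $g_J$ with $|J|\le m$. We use induction on $m$. The sums $M_i=\sum_{\max J=i}g_J$ are martingale differences, so the Burkholder and Minkowski inequalities give
$$\Big\|\sum_iM_i\Big\|_q^2\le C\sum_i\|M_i\|_q^2.$$
Given $U_i$, the variable $M_i$ is a sum of the same kind with $m-1$ in place of $m$. The induction hypothesis, followed by Minkowski's inequality in $U_i$, gives $\|M_i\|_q^2\le C\sum_{\max J=i}\|g_J\|_q^2$.

Since $\sum_J\|g_J\|_2^2=\|f\|_2^2$, the first claim follows. The second follows from $\|f\|_2^4\le\|f\|_4^4\,\mathbb P(f\ne0)$. $\square$

#### 4.2.2 Proof of Lemma 3.2

The space $\mathcal F_m$ is a quotient of the permutation module on ordered $m$-tuples. By Lemma 5.1(i), $V$ has at most $C$ irreducible constituents, and (i) follows.

Consider a product of $l\le m+1$ factors $1-(a_i\,b_i)$ with disjoint supports. Its rank on $S^\lambda$ is the multiplicity of the character $\operatorname{sgn}^{\otimes l}$ of $\mathfrak S_2^l$. By Pieri's rule this equals $\sum\dim S^\mu$, summed over all ways to reach a shape $\mu$ by removing $l$ vertical strips of size two from $\lambda$.

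Each strip contains a box below the first row. So the rank is zero if $\lambda$ has level less than $l$. If the level equals $l$, then each strip has exactly one such box and $\mu=(n-2l)$. The rank is then the number of standard tableaux of shape $(\lambda_2,\lambda_3,\dots)$, which lies between $1$ and $l!$. This proves (ii).

For (iii), note that $V_b$ is invariant under the subgroup $\mathfrak S_{n-d}$ that fixes each entry of $b$. Let $a,a'$ be disjoint $d$-tuples that avoid $b$. Put $\pi=(a_i\,b_i)$ and $\pi'=(a_i'\,b_i)$. Then
$$1-(a_i\,a_i')=1-\pi\pi'\pi=(1+\pi\pi')(1-\pi)+\pi(1-\pi').$$
Factors with different $i$ commute. Multiplying over $i$, we see that $\partial_{a,a'}$ lies in the left ideal generated by the operators $\partial_{a'',b}$ with $a_i''\in\{a_i,a_i'\}$. It therefore annihilates $V_b$.

By the rank computation above, applied to $\mathfrak S_{n-d}$, the module $V_b$ has no constituent of level $d$. By the branching rule it has at most $C$ constituents, none of level above $d$. Each of them thus has dimension $O(n^{d-1})$. $\square$

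#### 4.2.3 Proof of Lemma 4.1

For a transposition $\pi$, write $x(\sigma\circ\pi)=\mathbf O_\pi x(\sigma)$. The matrix $\mathbf O_\pi$ is an orthogonal involution, so $\mathbf P_\pi=(\mathbf I-\mathbf O_\pi)/2$ is an orthogonal projection. Lemma 5.1(iii) gives $\sum_\pi\mathbf P_\pi=(n-1)\mathbf I$. The $\mathbf P_\pi$ are conjugate, so $\operatorname{tr}\mathbf P_\pi=2N/n$.

For $f=x^\top\mathbf Bx$ we have
$$f-\pi f=2\big\langle\mathbf P_\pi x,\;\mathbf P_\pi\mathbf B(\mathbf I+\mathbf O_\pi)x\big\rangle.$$
Lemma 3.1 and Minkowski's inequality give $(\mathbb E\|\mathbf Mx\|^4)^{1/2}\le C\|\mathbf M\|_{\rm F}^2/N$ for every matrix $\mathbf M$. By the Cauchy–Schwarz inequality,
$$\|f-\pi f\|_2^2\le C\,\frac{\operatorname{tr}\mathbf P_\pi}N\cdot\frac{\|\mathbf P_\pi\mathbf B\|_{\rm F}^2}N\le\frac{C\|\mathbf P_\pi\mathbf B\|_{\rm F}^2}{nN}.$$
Summing over $\pi$ and using Lemma 5.1(iii) again,
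$$\frac n2\operatorname{Var}f\le\langle f,\Omega f\rangle=\frac14\sum_\pi\|f-\pi f\|_2^2\le\frac{C(n-1)\|\mathbf B\|_{\rm F}^2}{nN}.\qquad\square$$

## 5 Appendix

**Lemma 5.1** (Stanley, 1999, Chapter 7; Diaconis and Shahshahani, 1981).

*(i) The permutation module on ordered $m$-tuples has at most $C_m$ irreducible constituents, counted with multiplicity, all of level at most $m$. An irreducible representation of fixed level $l$ has dimension of exact order $n^l$.*

*(ii) (Pieri's rule.) Inducing $S^\mu\otimes\mathrm{triv}$, respectively $S^\mu\otimes\mathrm{sgn}$, from $\mathfrak S_{n-l}\times\mathfrak S_l$ gives the sum of all $S^\lambda$ for which $\lambda/\mu$ is a horizontal, respectively vertical, strip of size $l$. The case $l=1$ is the branching rule.*

*(iii) The operator $\Omega=\frac12\sum_{a<b}(1-(a\,b))$ acts on $S^\lambda$ as the scalar $\frac12\big[\binom n2-\sum_{(i,j)\in\lambda}(j-i)\big]$. This scalar is at least $n/2$ unless $\lambda=(n)$.*

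**Lemma 5.2** (Meka, Nguyen and Vu, 2016, Theorem 1.6). *Let $F$ be a real multilinear polynomial of degree $d$ in independent uniform bits. Suppose that it has $r\ge3$ monomials of degree $d$ with nonzero coefficients and disjoint sets of variables. Then, for an absolute constant $B$,*
$$\mathbb P(F=0)\le r^{-1/2}\exp\big(Bd^2(\log\log r)^2\big).$$

**Lemma 5.3** (Bai and Silverstein, 2010, Theorem A.6). *Deleting one row and the matching column of a Hermitian matrix changes the trace of its resolvent at $z$ by at most $1/\Im z$, for $\Im z>0$.*

## References

- Abbe, E., Shpilka, A. and Wigderson, A. (2015). Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory* 61.
- Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.* 34.
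- Bai, Z. and Silverstein, J. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.
- Bai, Z. and Yin, Y. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.
- Baldi, P. and Vershynin, R. (2019). Polynomial threshold functions, hyperplane arrangements, and random tensors. arXiv:1803.10868.
- Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* 20.
- Blum, J., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* 32.
- Bousseyroux, P., Espana, T. and Smerlak, M. (2025). Another Marčenko–Pastur law for Kendall's tau. arXiv:2503.18645.
- Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.
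- Dong, Z., Han, F. and Yao, J. (2026). Limiting spectral distributions of large consistent rank correlation matrices. arXiv:2604.26396.
- Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48.
- Erdős, L., Schlein, B. and Yau, H.-T. (2009). Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Ann. Probab.* 37.
- Even-Zohar, C. (2020). Patterns in random permutations. *Combinatorica* 40.
- Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. Preprint.
- Guédon, O., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2017). On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19.
- Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19.
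- Jiang, Y. (2026). Random permutation matrices form a basis with high probability. arXiv:2609.05581.
- Kogan, D., Nandy, S. and Huang, J. (2024). Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
- Komlós, J. (1967). On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2.
- Luh, K. (2026). Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.
- Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- Mania, H., Ramdas, A., Wainwright, M., Jordan, M. and Recht, B. (2018). On kernel methods for covariates that are rankings. *Electron. J. Stat.* 12.
- Meka, R., Nguyen, O. and Vu, V. (2016). Anti-concentration for polynomials of independent random variables. arXiv:1507.00829.
- Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.
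- Stanley, R. (1999). *Enumerative Combinatorics*, Vol. 2. Cambridge University Press.
- Yanagimoto, T. (1970). On measures of association and a related problem. *Ann. Inst. Statist. Math.* 22.
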